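\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}
\begin{frontmatter}

\title{FedLBW Revisited: A Counterexample and a Short Convergence Proof
for Loss-Based Weighting in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Federated Learning (FL) builds a shared model by averaging models trained on
separate clients. FedLBW, due to Kundroo, Singh and Kim, weights each model by
the inverse of its loss on a proxy dataset, and its main theorem bounds the
average squared gradient norm along the run. We show that this theorem is false
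as stated, so it has no proof at full strength. It already fails for logistic
regression with two clients and exact gradients, whatever the value of its
unspecified constant. We then give a short, self-contained proof of a corrected
bound, on the same stepsize range and without the bounded-gradient assumption.
The proof uses one pathwise inequality twice and allows the weights to depend
on the gradient noise. A lower bound shows that the correction has the right
order. The original inequality, with its original constants, follows for equal
dataset sizes, Lipschitz logits, partial participation and an explicit smaller
stepsize.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

In Federated Learning (FL), clients train on private data and a server combines
their models. FedAvg \cite{fedavg} weights these models by dataset size.
Kundroo et al.\ \cite{fedlbw} proposed \textit{FedLBW}, which weights them by
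inverse validation loss. In the notation recalled below, their main result
\cite[Theorem~4.1]{fedlbw} asserts that there is an absolute constant $c_d>0$
such that, whenever $\eta E\le 1/(4L_f)$,
\begin{equation}\label{eq:claim}
\begin{split}
\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(w^t)\|^2
&\le \frac{4(F(w^0)-F^*)}{\eta ET}+c_dL_f^3\eta^3E^3G^2\\
&\quad+8L_f\eta E\Big(\frac{\rho\sigma^2}{aB}
+\frac{C-a}{a(C-1)}\zeta^2+G^2(\rho-1)\Big).
\end{split}
\end{equation}

This statement cannot be given a simpler proof, because it is false. First, the
error due to unequal weights is of order $\rho-1$, without the factor
$L_f\eta E$. Second, the error due to local drift is quadratic in $L_f\eta E$,
not cubic. Third, $F$ weights the clients by dataset size while the algorithm
does not, and \eqref{eq:claim} has no term for this mismatch. Each of these
effects alone is enough to violate \eqref{eq:claim}.

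We therefore prove a corrected statement and recover \eqref{eq:claim} under
explicit conditions. Our contributions are the following.
\begin{itemize}
\item We give a short proof of a corrected bound for all $\eta E\le1/(4L_f)$
(Theorem~\ref{thm:main}).
\item We deduce \eqref{eq:claim}, even with $c_d=0$, under additional
hypotheses. We also recover the $\mathcal O(1/\sqrt T)$ rate for equal dataset
sizes and Lipschitz logits (Corollaries~\ref{cor:claim} and~\ref{cor:rate}).
\item We disprove \eqref{eq:claim} and show that the correction terms are needed
(Proposition~\ref{prop:logistic}, Theorem~\ref{thm:lower} and
Section~\ref{sec:sizes}).
\end{itemize}

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:method}
recalls the algorithm. Section~\ref{sec:analysis} contains the convergence
proof, Section~\ref{sec:counter} the counterexamples, and
Section~\ref{sec:conclusions} the conclusions.

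\section{Related Works}
\label{sec:related}

The bias caused by local steps is well understood for fixed weights. Li et al.\
\cite{li} showed that FedAvg with a constant stepsize can stay at distance
$\Omega(\eta)$ from the optimum, even with exact gradients. Karimireddy et al.\
\cite{scaffold} proved upper and lower bounds for client drift, and Mangold et
al.\ \cite{mangold} computed the leading term of the bias. Wang et al.\
\cite{fednova} showed that fixed weights that differ from those of the objective
leave an error proportional to a $\chi^2$ divergence, and that this error is
attained. Our counterexamples realize these known mechanisms with the
inverse-loss rule itself. More recently, Wang, Huang, Johansson and Pu
\cite{abc} treated uniform weights and partial participation under weaker noise
and heterogeneity assumptions, using virtual trajectories for the unselected
clients.

The closest upper bound comes from robust aggregation. Allouah et al.\
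\cite{nnm} studied rules whose squared distance from the mean of the honest
inputs is at most a constant times their empirical variance. Theorem~1 of
\cite{fedro} covers such rules with client sampling and local steps, and its
bound has the same form as ours for equal dataset sizes. That form is therefore
not new, and neither is the idea of comparing an aggregate pathwise with the
plain mean. Their theorem allows adversarial clients, which ours does not. With
server stepsize one, it requires $\eta E\le1/(36L_f)$, and its constants are
too large to give \eqref{eq:claim}.

Our descent step is a variant of the biased-gradient lemma of Ajalloeian and
Stich \cite[Lemma~2]{biased}. Bounding the drift by a small multiple of itself
is also standard, and is done in mean square in \cite{fednova}. The
simplification here is to do this for unsquared norms, client by client, before
taking expectations. One inequality then controls both the drift and the server
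update, and the dependence of the weights on the noise needs no separate
treatment. We know of no earlier proof or refutation of \eqref{eq:claim} beyond
the argument in \cite{fedlbw}. None of the cited results is used in our proofs.

\section{Federated Learning with Loss-Based Weighting}
\label{sec:method}

\subsection{Problem Formulation}
There are $C\ge2$ clients. Client $c$ holds $n_c$ samples and has an objective
$F_c:\mathbb R^d\to\mathbb R$, which in \cite{fedlbw} is the average
cross-entropy of a softmax classifier. The global objective
\cite[Eq.~(2)]{fedlbw} is
\[
F=\sum_{c=1}^C\frac{n_c}{N}F_c,\qquad N=\sum_{c=1}^Cn_c,
\]
with minimum value $F^*$. The server can evaluate the loss $\cL(w)>0$ of a model
$w$ on a class-balanced proxy dataset.

\subsection{The Algorithm}
The initial model $w^0$ is fixed. In round $t$ the server selects a set $S^t$ of
$a$ clients. As in \cite[Section~4.3]{fedlbw}, each of them takes $E$ steps
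\[
w_c^{t,0}=w^t,\qquad w_c^{t,s+1}=w_c^{t,s}-\eta g_c^{t,s}\quad(0\le s<E),
\]
where $g_c^{t,s}$ is a gradient on a mini-batch of size $B$. The server sets
\[
w^{t+1}=\sum_{c\in S^t}\beta_c^tw_c^{t,E},\qquad
\beta_c^t=\frac{1/\cL(w_c^{t,E})}{\sum_{j\in S^t}1/\cL(w_j^{t,E})}.
\]

\section{Convergence Analysis of FedLBW}
\label{sec:analysis}

\subsection{Notations for Analysis}
The constants $L_f,\sigma,\zeta,\rho$ are those of the assumptions below. We
write:
\begin{itemize}
\setlength{\itemsep}{1pt}
\item $A_T=\frac1T\sum_{t<T}\Ex\|\nabla F(w^t)\|^2$ and $\Delta=F(w^0)-F^*$.
\item $h=\eta E$ and $\theta=L_fh$: the stepsize of a round and its normalized
value.
\item $q=\frac{C-a}{a(C-1)}\le\frac1a$: the sampling factor.
\item $\tau^2=\zeta^2+\frac{\sigma^2}{BE}$ and
$\omega^2=q\zeta^2+\frac{\sigma^2}{aBE}$, so that $q\tau^2\le\omega^2$.
\item $\varepsilon=L_f^2\eta^2E(E-1)\le\theta^2$ and
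$\kappa=\rho-1+\varepsilon$: the drift factor and the total bias factor.
\item $\mu=\sup_w\|\frac1C\sum_{c=1}^C\nabla F_c(w)-\nabla F(w)\|$: the size
mismatch. We have $\mu\le\zeta$, and $\mu=0$ if the $n_c$ are equal.
\item $\xi_c^{t,s}=g_c^{t,s}-\nabla F_c(w_c^{t,s})$: the gradient noise.
\item $\Ex_t$: expectation given the history before round $t$.
\end{itemize}

\subsection{Assumptions}

\begin{assumption}[Smoothness]\label{ass:first}
Every $\nabla F_c$ is $L_f$-Lipschitz.
\end{assumption}

\begin{assumption}[Stochastic gradients]
Given the history and $S^t$, the selected clients draw their mini-batches
independently of one another. Given also the earlier steps of client $c$, the
noise $\xi_c^{t,s}$ has mean zero and second moment at most $\sigma^2/B$.
\end{assumption}

\begin{assumption}[Client heterogeneity]
At every $w$, we have
$\frac1C\sum_{c=1}^C\|\nabla F_c(w)-\nabla F(w)\|^2\le\zeta^2$.
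\end{assumption}

\begin{assumption}[Partial participation]
Given the history, $S^t$ is a uniformly random set of $a$ clients.
\end{assumption}

\begin{assumption}[Loss-based weights]\label{ass:last}
There is $\rho\ge1$ with $\sum_{c\in S^t}(\beta_c^t)^2\le\rho/a$ in every round.
\end{assumption}

These are the assumptions of \cite{fedlbw}, with the usual independence
conventions written out. That paper also assumes $\|\nabla F_c\|\le G$, which
our upper bounds do not need and our counterexamples satisfy. Its remaining
condition, $\sum_c(\beta_c^t-1/a)^2\le B_{\max}^2$, always holds with
$B_{\max}=1$ and does not enter \eqref{eq:claim}.

\subsection{Key Technical Bounds}

\begin{lemma}[One round]\label{lem:round}
Let Assumptions~\ref{ass:first}--\ref{ass:last} hold, let $\theta\le\frac14$,
and put $g=\nabla F(w^t)$. Then $w^{t+1}=w^t-h(g+v+b)$, where
\[
\Ex_tv=0,\qquad \Ex_t\|v\|^2\le\omega^2,\qquad
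\Ex_t\|b\|^2\le\tfrac19\|g\|^2+\tfrac{40}9(\mu^2+\kappa\tau^2).
\]
\end{lemma}

\begin{proof}
We drop the index $t$, and sums over $c$ run over $S^t$. Put
\[
Y_c^s=\frac1E\sum_{j<s}\big(\nabla F_c(w)-g+\xi_c^j\big),\qquad
D_c=\frac{L_f}E\sum_{s<E}\|w-w_c^s\|.
\]
Since $(w-w_c^s)/h=\frac1E\sum_{j<s}(\nabla F_c(w_c^j)+\xi_c^j)$, smoothness
gives
\begin{equation}\label{eq:key}
\Big\|\frac{w-w_c^s}h-\frac sE\,g-Y_c^s\Big\|\le D_c\qquad(0\le s\le E).
\end{equation}

First average \eqref{eq:key} over $s<E$. With $Z_c=\frac1E\sum_{s<E}\|Y_c^s\|$,
this gives $D_c\le\theta(\frac12\|g\|+Z_c+D_c)$, and hence
$D_c\le\frac16\|g\|+\frac43\theta Z_c$.

Next take $s=E$ in \eqref{eq:key} and average with the weights $\beta_c$. Let
$\bar Y=\frac1a\sum_cY_c^E$ and $v=\bar Y-\Ex_t\bar Y$, and define $b$ by the
identity in the statement. Since $\|\Ex_t\bar Y\|\le\mu$,
\[
\|b\|\le\tfrac16\|g\|+\mu+\Big\|\sum_c(\beta_c-\tfrac1a)Y_c^E\Big\|
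+\tfrac43\theta\sum_c\beta_cZ_c.
\]
Put $Q_s=\frac1a\sum_c\|Y_c^s\|^2$. We have $\sum_c\beta_c^2\le\rho/a$ and
$\sum_c(\beta_c-\frac1a)^2\le(\rho-1)/a$, so Cauchy--Schwarz yields
\begin{equation}\label{eq:b}
\|b\|^2\le\tfrac19\|g\|^2+4\mu^2+4(\rho-1)Q_E
+\tfrac{64}9\rho\theta^2\cdot\frac1E\sum_{s<E}Q_s.
\end{equation}

The weights no longer appear, and we can take expectations. Given $S^t$, the
noises are centered and pairwise orthogonal in $L^2$. The mean of $a$ vectors
drawn without replacement from a list of $C$ has variance
$a^{-2}\big(a-\frac{a(a-1)}{C-1}\big)=q$ times that of the list, and the list of
gradients $\nabla F_c(w)$ has variance at most $\zeta^2$. Therefore
\[
\Ex_t\|v\|^2\le\omega^2,\qquad
\Ex_tQ_s\le\frac{s^2\zeta^2+s\sigma^2/B}{E^2}\le\frac sE\tau^2.
\]
The last two terms of \eqref{eq:b} thus have total expectation at most
$\big(4(\rho-1)+\frac{32}9\rho\varepsilon\big)\tau^2$. This is at most
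$\frac{40}9\kappa\tau^2$, because $\rho\varepsilon\le\varepsilon+(\rho-1)/16$.
\end{proof}

The next lemma, an instance of Popoviciu's variance inequality, is not needed
for the main theorem. It verifies Assumption~\ref{ass:last} in applications and
examples.

\begin{lemma}[Close losses]\label{lem:weights}
If the numbers $\log\cL(w_c^{t,E})$, $c\in S^t$, differ by at most $r\le1$, then
$a\sum_c(\beta_c^t)^2\le1+r^2$.
\end{lemma}

\begin{proof}
The numbers $a\beta_c^t$ have mean $1$ and lie in $[x,e^rx]$, where $x\le1$ is
their minimum. This interval has length at most $e^r-1\le2r$. Their variance,
which equals $a\sum_c(\beta_c^t)^2-1$, is therefore at most $r^2$.
\end{proof}

\subsection{Main Result}

\begin{theorem}[Corrected bound for FedLBW]\label{thm:main}
Under Assumptions~\ref{ass:first}--\ref{ass:last}, if $\eta E\le1/(4L_f)$, then
for every $T\ge1$,
\begin{equation}\label{eq:main}
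\begin{split}
A_T&\le\frac{9\Delta}{4\eta ET}
+\frac32L_f\eta E\Big(\frac{\sigma^2}{aBE}+\frac{C-a}{a(C-1)}\zeta^2\Big)\\
&\quad+5\Big(\rho-1+L_f^2\eta^2E(E-1)\Big)\Big(\zeta^2+\frac{\sigma^2}{BE}\Big)
+5\mu^2.
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Take $g,v,b$ from Lemma~\ref{lem:round}. By smoothness of $F$, the inequality
$\|x+v\|^2\le4\|x\|^2+\frac43\|v\|^2$, and $4\theta\le1$,
\begin{align*}
\tfrac2h\big(F(w^{t+1})-F(w^t)\big)
&\le-2\langle g,g+b+v\rangle+\|g+b\|^2+\tfrac43\theta\|v\|^2\\
&=-\|g\|^2+\|b\|^2-2\langle g,v\rangle+\tfrac43\theta\|v\|^2.
\end{align*}
Applying $\Ex_t$ and the lemma gives
\[
\tfrac89\|g\|^2\le\tfrac2h\big(F(w^t)-\Ex_tF(w^{t+1})\big)
+\tfrac43\theta\omega^2+\tfrac{40}9(\mu^2+\kappa\tau^2).
\]
Multiply by $\frac98$, take expectations and average over $t<T$. The first term
on the right telescopes, and $F(w^T)\ge F^*$.
\end{proof}

\begin{corollary}[Recovery of the original inequality]\label{cor:claim}
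In Theorem~\ref{thm:main}, suppose that $\mu=0$ and $\kappa\le\theta q$. Then
\begin{equation}\label{eq:recovered}
A_T\le\frac{9\Delta}{4hT}+\frac{13}2\theta\omega^2,
\end{equation}
and so \eqref{eq:claim} holds, even with $c_d=0$.
\end{corollary}

\begin{proof}
Insert $\kappa\tau^2\le\theta q\tau^2\le\theta\omega^2$ into \eqref{eq:main}.
The result is at most the right side of \eqref{eq:claim} for every $\rho\ge1$.
\end{proof}

\begin{corollary}[Nonconvex rate]\label{cor:rate}
In Theorem~\ref{thm:main}, let $\mu=0$ and let all losses be cross-entropies.
Suppose that, on every client or proxy input, the difference of any two logits
is $\Gamma$-Lipschitz in $w$. If $2\Gamma^2h\le1$, then
\begin{equation}\label{eq:rate}
A_T\le\frac{9\Delta}{4hT}+\frac32L_fh\,\omega^2+5(L_f^2+4\Gamma^4)h^2\tau^2.
\end{equation}
Thus $\eta=\Theta(1/(E\sqrt T))$ gives $A_T=\mathcal O(1/\sqrt T)$. If also
$h\le qL_f/(L_f^2+4\Gamma^4)$, then \eqref{eq:claim} holds with $c_d=0$.
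\end{corollary}

\begin{proof}
A sample with logits $z_j$ and label $y$ has loss $\log(1+u)$, where
$u=\sum_{j\ne y}e^{z_j-z_y}$. Moving $w$ by a distance $\delta$ multiplies $u$
by at most $K=e^{\Gamma\delta}\ge1$, and
\[
\log(1+Ku)\le\min\{\log K+\log(1+u),\ K\log(1+u)\}.
\]
Hence every sample loss is $\Gamma$-Lipschitz, and so is $\log\cL$. The models
returned in a round are then within $2\Gamma h$ of one another.
Lemma~\ref{lem:weights} with $r=2\Gamma^2h$ lets us take
$\rho=1+4\Gamma^4h^2$, so that $\kappa\le(L_f^2+4\Gamma^4)h^2$. This proves
\eqref{eq:rate}. The last condition on $h$ gives $\kappa\le\theta q$, and hence
\eqref{eq:recovered}.
\end{proof}

\begin{remark}[Interpretation and scope]
Theorem~\ref{thm:main} never uses the formula for the weights. It holds for any
nonnegative weights that sum to one and satisfy Assumption~\ref{ass:last},
however they depend on the current round. The Lipschitz condition of
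Corollary~\ref{cor:rate} is an extra hypothesis. It holds for softmax regression
on any finite dataset, but need not hold globally for a deep network.
\end{remark}

\section{Counterexamples and Discussion}
\label{sec:counter}

All examples below have one parameter, convex client objectives, exact gradients
and a class-balanced proxy set. Clients use full batches, so one epoch is one
step.

\subsection{Logistic Regression with Two Clients}
\label{sec:logistic}

Let a sample $(x,y)$ with $y=\pm1$ have loss $\log(1+e^{-yxw})$. Clients $+$ and
$-$ hold the single samples $(2,1)$ and $(2,-1)$, and both take part in every
round. The proxy set is $\{(1,1),(-1,-1)\}$. Then
\[
F_\pm'(w)=\tanh w\mp1,\qquad F'(w)=\tanh w,\qquad \cL(w)=\log(1+e^{-w}),
\]
so we may take $L_f=\zeta=1$, $G=2$ and $\sigma=q=\mu=0$.

\begin{proposition}[The original inequality is false]\label{prop:logistic}
Fix $c_d>0$ and $E\ge1$. For every sufficiently small $\eta$, this instance
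satisfies all assumptions of \cite{fedlbw} with $\rho=1+16h^2$, and there is a
$w^0$ for which \eqref{eq:claim} fails for all large $T$.
\end{proposition}

\begin{proof}
Put $u=-\log\cL$. Then $0<u'\le1$, because $z/(1+z)\le\log(1+z)$ for $z>0$, and
$\gamma:=u'(0)=1/(2\log2)<1$. The returned models $w_\pm$ differ by at most
$4h\le1$, so Lemma~\ref{lem:weights} gives the stated $\rho$.

Start a round at $w\in[0,h]$. All local iterates are $O(h)$, so each local step
has the form $x\mapsto(1-\eta)x\pm\eta+O(\eta h^3)$. With
$k=1-(1-\eta)^E=h+O(h^2)$, we obtain
\begin{align*}
w_\pm&=(1-k)w\pm k+O(h^4),\\
\beta_+-\beta_-&=\tanh\frac{u(w_+)-u(w_-)}2=\gamma h+O(h^2),
\end{align*}
with absolute implied constants. The next global model is therefore
\[
\Phi(w)=\frac{w_++w_-}2+(\beta_+-\beta_-)\frac{w_+-w_-}2
=w+h(\gamma h-w)+O(h^3).
\]
The map $\Phi$ is continuous, and for small $h$ it satisfies $\Phi(0)>0$ and
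$\Phi(h)<h$. It has a fixed point in $(0,h)$, which must equal
$\gamma h+O(h^2)$. Take this point as $w^0$. Then $A_T=\gamma^2h^2+O(h^3)$ for
all $T$. As $T\to\infty$, the right side of \eqref{eq:claim} tends to
$(512+4c_d)h^3$, which is smaller for small $h$.
\end{proof}

\paragraph{\textbf{Interpretation}}
The gap in \cite{fedlbw} follows its Eq.~(15). The weighting error and the drift
enter there through inner products with $\nabla F(w^t)$. Young's inequality
turns these into squared errors, but does not supply the extra factor
$L_f\eta E$ that they carry in \eqref{eq:claim}. That equation also treats the
weighted noise as centered, although the weights depend on the noise. Our
instance satisfies the hypotheses of Corollary~\ref{cor:rate} with $\Gamma=2$,
so it also shows that the power $h^2$ in \eqref{eq:rate} cannot be improved.

\subsection{Impact of Weights, Local Steps and Participation}

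The failure does not depend on full participation or on a special initial model.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $C$ be even, $2\le a\le C$, $E\ge1$, $\eta E\le\frac14$ and $1\le\rho\le2$.
There is a cross-entropy instance that satisfies all assumptions of
\cite{fedlbw} with these parameters and with $L_f=1$, $G=\zeta=2$,
$\sigma=\mu=0$, such that for every $w^0$,
\[
\liminf_{T\to\infty}A_T\ge10^{-5}\kappa.
\]
\end{theorem}

\begin{proof}
Let $\clip$ be the projection onto $[-1,1]$, and put $r=\sqrt{\rho-1}$. Half of
the clients have objective $F_+$ and half have $F_-$. Both functions have
minimum value $1$, and
\[
F_+'(w)=\clip(w-2),\qquad F_-'(w)=2\clip\Big(\frac{w+1}2\Big),\qquad
\cL(w)=e^{-rw/(3h)}.
\]
A positive function $\phi$ is the binary cross-entropy of a sample whose correct
logit exceeds the other by $-\log(e^{\phi(w)}-1)$. The instance is thus realized
by one sample per client and one proxy sample per class, with distinct inputs.
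The stated values of $L_f,G,\zeta$ are valid bounds. Returned models differ by
at most $3h$, so Lemma~\ref{lem:weights} gives Assumption~\ref{ass:last}. The
function $F'$ is nondecreasing and equals $w/2$ on $[-1,1]$.

We claim that in every round
\begin{equation}\label{eq:push}
\Ex_t\clip(w^{t+1})-\clip(w^t)\ge h\Big(\frac{\sqrt\kappa}{32}-9|F'(w^t)|\Big).
\end{equation}
Write $w=w^t$. No iterate of the round is farther than $2h\le\frac12$ from $w$.
If $|w|>\frac12$, then $|F'(w)|\ge\frac14$. Since $\kappa\le2$, the right side
of \eqref{eq:push} is then at most $-2h$, and the claim holds.

Now let $|w|\le\frac12$. All iterates of the round lie in $[-1,1]$, where
$F_+'(x)=-1$ and $F_-'(x)=1+x$. The two types of client return
\[
w_+=w+h,\qquad w_-=w-k(1+w),\qquad k=1-(1-\eta)^E\in[0,h].
\]
Taylor's formula and $\sqrt\varepsilon\le\sqrt2\,\eta(E-1)$ give
\[
h-k\ge\binom E2\eta^2-\binom E3\eta^3
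\ge\tfrac{11}{24}h\eta(E-1)\ge\tfrac14h\sqrt\varepsilon.
\]
Since $w_+-w_-\ge h$, the ratio $R=\cL(w_-)/\cL(w_+)$ is at least $1+r/3$, and
so $1-1/R\ge r/4$. If a fraction $p$ of the selected clients has type $+$, their
total weight is
\[
\pi=\frac{pR}{pR+1-p}\ge p+p(1-p)\Big(1-\frac1R\Big).
\]
Here $\Ex_tp=\frac12$ and $\Ex_t[p(1-p)]=(1-q)/4\ge\frac18$. Hence
$\Ex_t\pi\ge\frac12+\frac r{32}$, and
\begin{align*}
\Ex_tw^{t+1}-w&=\frac{h-k(1+w)}2+\Big(\Ex_t\pi-\frac12\Big)(w_+-w_-)\\
&\ge h\Big(\frac{\sqrt\varepsilon}8+\frac r{32}-\frac{|w|}2\Big).
\end{align*}
This proves \eqref{eq:push}, because $\sqrt\varepsilon+r\ge\sqrt\kappa$ and
$|w|/2=|F'(w)|$.

Take expectations in \eqref{eq:push} and sum over $t<T$. The left side
telescopes to at most $2$. By Jensen's inequality,
\[
\sqrt{A_T}\ge\frac1T\sum_{t<T}\Ex|F'(w^t)|
\ge\frac{\sqrt\kappa}{288}-\frac2{9hT}.
\]
The theorem follows from $288^2<10^5$.
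\end{proof}

\paragraph{\textbf{Interpretation}}
The lower bound matches the term $5\kappa\tau^2$ of \eqref{eq:main} up to an
absolute constant. It also locates the range in which \eqref{eq:claim} can hold.
For $E\ge2$ we have $h^2\le2\varepsilon$, so on this instance the right side of
\eqref{eq:claim} tends to at most $32\theta q+(32+8c_d)\theta\kappa$. Suppose
that $(32+8c_d)\theta\le\frac12\cdot10^{-5}$. Then, for $\mu=0$, $E\ge2$ and the
parameters of Theorem~\ref{thm:lower},
\begin{itemize}
\item \eqref{eq:claim} holds on every instance if $\kappa\le\theta q$;
\item \eqref{eq:claim} fails on some instance if $\kappa>10^7\theta q$.
\end{itemize}
In this range, the condition of Corollary~\ref{cor:claim} is therefore necessary
up to a constant factor.

For example, \eqref{eq:claim} fails for $C=100$, $a=10$, $E=3$, $\rho=2$ and
every small $\eta$. It also fails for $\rho=1$, $a=C$, $E\ge2$ and every small
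$\eta$. In the latter case the weights are exactly uniform, so the loss-weighted
objective in \cite[Eq.~(5)]{fedlbw} equals $F$. Reading the original theorem as
a statement about that objective does not rescue it.

\subsection{Impact of Unequal Dataset Sizes}
\label{sec:sizes}

In the instance of Section~\ref{sec:logistic}, give client $+$ three copies of
its sample, and use the proxy set $\{(1,1),(1,-1)\}$. Then
$F'(w)=\tanh w-\frac12$, $\mu=\frac12$, and $\cL$ is even. From $w^0=0$, the two
clients return opposite models with equal proxy losses. Thus $w^t=0$ for all
$t$, and $A_T=\mu^2=\frac14$ for all $\eta$, $E$ and $T$.

\paragraph{\textbf{Interpretation}}
The term in $\mu^2$ cannot be removed from \eqref{eq:main}. The
$\mathcal O(1/\sqrt T)$ rate of \cite[Corollary~4.1]{fedlbw} can also fail when
the dataset sizes differ. Our upper bounds apply with $\mu=0$ for arbitrary
sizes if $F$ is redefined as the unweighted mean of the $F_c$.

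\section{Conclusions and Future Scope}
\label{sec:conclusions}

The convergence theorem stated for \textit{FedLBW} is false. A corrected bound
holds on the same stepsize range, and it follows from the pathwise inequality
\eqref{eq:key}, Cauchy--Schwarz and one descent step. It gives the original
inequality when $\mu=0$ and $\kappa\le\theta q$, and the original rate when
$\mu=0$ and the logits are Lipschitz. These are worst-case statements and do not
bear on the experiments in \cite{fedlbw}. Our lower bound uses exact gradients
and $\rho\le2$. We have not determined whether \eqref{eq:main} is sharp in its
dependence on $\sigma$, or for large $\rho$.

\end{document}
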